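# Generalisation Lower Bounds for Continual Learning with Orthogonal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Gradient Descent (OGD) protects past tasks by freezing the predictions on their training samples. Its original generalisation guarantee concerns ridge-regularised training in the Neural Tangent Kernel regime. We show that the projection and the ridge, each stable alone, are unstable together, even on noiseless data labelled by one teacher of unit norm. We compute the worst-case error after $T$ tasks exactly, and it is exponential in $T$ for every ridge $\lambda>0$. For $\lambda<1$, neither task similarity nor a curriculum removes the instability. On identically distributed tasks, the test error can diverge almost surely as $\exp(\Theta(\log^2T))$, and no faster. With $n\ge T$ samples per task, the worst-case loss under the *best* curriculum is $\exp(\Theta(L\log(eT/L)))$, where $L=\min(T,\log n)$. We also give a counterexample to the original generalisation bound.

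## 1 Introduction

A continual learner receives tasks one at a time and must serve all of them with a single model. OGD (Farajtabar et al., 2020) restricts each update to directions that leave the earlier training predictions unchanged.

Bennani, Doan and Sugiyama (2020) analysed OGD in the Neural Tangent Kernel (NTK) regime. They added a ridge penalty to make the Gram matrices invertible and proved that OGD does not forget its training samples. They also stated a generalisation bound that favours OGD over Stochastic Gradient Descent (SGD), and read it as evidence that similar tasks and good curricula keep the error small.

We ask how strong any guarantee for this algorithm can be. The ridge leaves a residual on each task, and the projection makes that residual permanent. Later tasks compensate for it in the directions that remain free, which can create a larger permanent error. We determine how fast this process can grow.

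This paper makes four contributions:

1. We find the exact worst-case error for every $T$ and $\lambda$, and deduce nearly matching bounds on test forgetting (Sec. 4, Thm. 1, Cor. 1).
2. We construct one distribution on which OGD diverges at the fastest possible order, $\exp(\Theta(\log^2T))$, while SGD and ridgeless OGD converge. Early stopping also causes divergence (Sec. 5.1, Thm. 2, Cor. 2).
3. We show that the generalisation bound of Bennani et al. fails for two tasks (Sec. 5.2, Prop. 1).
4. We determine the worst-case loss under the best curriculum, up to a $\lambda$-dependent constant in the exponent (Sec. 6, Thm. 3).

## 2 Related works

Doan et al. (2021) used the ridge-regularised NTK framework to express forgetting through the overlap between tasks. For *ridgeless* OGD on jointly realisable linear tasks, the final model solves all the tasks and is their minimum-norm solution (Min et al., 2022; Peng et al., 2023; Peng and Vidal, 2025).

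Without the projection, Evron et al. (2022) bounded forgetting under cyclic and random orders. Levinstein et al. (2025) showed that a ridge or a finite step budget helps in that setting. Under random orders, any fixed ridge gives a polynomially decaying loss, and a suitable schedule gives the optimal $O(1/T)$. Lin et al. (2023) and Li and Hiratani (2025) studied optimal task orders, also without projection. We know of no earlier divergence result for OGD on realisable tasks. Liu et al. (2026) derive exponential norm growth in sequential model editing, for a rule that does not project against past samples.

Several of our tools have precedents. The extremal sequence in Theorem 1 resembles the triangular matrix of Kahan (1966). The $\log t/t$ estimate that follows from Lemma 1 is known in subspace learning (Rudi et al., 2013). Our proof of it uses a residual recursion like the one for randomly pivoted Cholesky (Chen et al., 2025). We pass from one order to all orders by the sampling argument of Newman (1991).

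## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $b_i$ for the standard basis vectors. Logarithms are natural unless a base is shown. Vectors lie in $\mathbb R^d$ or $\ell_2$, and worst cases range over all dimensions.

### 3.1 Continual Learning in the NTK regime

In the NTK regime (Jacot et al., 2018), the model is linear in a fixed feature map. Like Bennani et al., we allow any feature map. We identify an input with its feature vector $x$, predict $\langle w,x\rangle$, and start from $w_0=0$.

Task $t$ has a feature matrix $X_t$ with one row per sample, and we set $H_t=X_t^\top X_t$. Except in Proposition 1, the labels are $y_t=X_tw^\circ$ for one teacher with $\|w^\circ\|\le1$. The error after task $t$ is $z_t=w^\circ-w_t$.

### 3.2 OGD for Continual Learning

Let $P_t$ be the orthogonal projection onto $\bigcap_{s\le t}\ker X_s$, with $P_0=I$. OGD with unlimited memory and ridge $\lambda>0$ sets $w_t=w_{t-1}+\Delta_t$, where $\Delta_t$ minimises
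$$\|X_t(w_{t-1}+\Delta)-y_t\|^2+\lambda\|\Delta\|^2$$
over the range of $P_{t-1}$. This gives the recursion in Theorem 1 of Bennani et al.:
$$\Delta_t=P_{t-1}X_t^\top(K_t+\lambda I)^{-1}\tilde y_t,\qquad K_t=X_tP_{t-1}X_t^\top,\qquad \tilde y_t=y_t-X_tw_{t-1}.\tag{1}$$
Equivalently, $\Delta_t$ is the unique solution of
$$\lambda\Delta_t=P_{t-1}H_tz_t,\qquad z_t=z_{t-1}-\Delta_t.\tag{2}$$
Dividing all the data by $R$ and the ridge by $R^2$ leaves the iterates unchanged.

Two baselines are relevant. SGD, in the terminology of Bennani et al., replaces $P_{t-1}$ by $I$, so that $z_t=\lambda(H_t+\lambda I)^{-1}z_{t-1}$. Ridgeless OGD has $z_t=P_tw^\circ$. If $\|X_t\|\le R$, both satisfy
$$\|z_t\|^2\le\|z_{t-1}\|^2-\frac{\|X_tz_{t-1}\|^2}{R^2+\lambda}.\tag{3}$$
Their errors therefore never exceed $1$.

## 4 Convergence - The exact amplification of errors through tasks

### 4.1 Amplification Theorem

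Define $M_t=M_t(\lambda)$ by $M_1=1$ and $M_{t+1}=\Phi(M_t)$, where
$$\Phi(M)=M+\frac{M^2}{4\lambda((1+\lambda)M-\lambda)}.$$

**Theorem 1 (Worst-case error of OGD).** *Let $\lambda>0$. The supremum of $\|z_T\|^2$ over all teachers and all task sequences with $\|X_t\|\le1$ equals $M_T$. It is approached with one sample per task. Moreover,*
$$\rho^{T-1}\le M_T\le(1+\lambda)\rho^{T-1},\qquad \rho=1+\frac1{4\lambda(1+\lambda)}.$$

For $T\ge2$, the worst case tends to infinity as $\lambda\to0$, although it equals $1$ at $\lambda=0$. A small ridge is thus not a harmless device for ensuring invertibility.

### 4.2 Forgetting on unseen samples

Suppose that task $t$ consists of $n$ i.i.d. samples from a distribution $\mathcal D_t$ on the unit ball. The test forgetting on the first task is
$$F_T=\mathbb E_{x\sim\mathcal D_1}\langle w_T-w_1,x\rangle^2.$$
Its counterpart on the training samples is zero.

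**Corollary 1.** *Let $n,T\ge2$, $\delta\in(0,1)$ and $M=M_T(\lambda/n)$. For all distributions, with probability at least $1-\delta$,*
$$F_T\le 4eM\lceil\log(n/\delta)\rceil/n.$$
*For some teacher and distributions, $F_T\ge(\sqrt M-1)^2/(2n)$ with probability at least $1/4$.*

For fixed $T$ and $\lambda$, the worst-case test forgetting is therefore of order $n^{T-2}$, up to a logarithm.

## 5 OGD: Diverging without forgetting, provably

### 5.1 Identically distributed tasks

The sequence in Theorem 1 is adversarial. We now make the tasks as similar as possible: each consists of $n$ fresh samples from the same distribution $\mathcal D$ on the unit ball. The risk
$$\mathcal R(w)=\mathbb E_{x\sim\mathcal D}\langle w-w^\circ,x\rangle^2$$
is then the test error on every task, including the first.

**Theorem 2 (Divergence on identically distributed tasks).** *Fix $n\ge1$.*

*(a) There are a teacher and a distribution on the unit ball of $\ell_2$ such that, for every $\lambda\in(0,1)$, almost surely,*
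$$\liminf_{T\to\infty}\frac{\log\mathcal R(w_T)}{\log^2T}\ge\frac{1-\lambda}{13(1+\lambda)}.$$

*(b) For every teacher, every distribution on the unit ball and every $\lambda>0$, almost surely,*
$$\limsup_{T\to\infty}\frac{\log\mathcal R(w_T)}{\log^2T}\le\frac{13}{\lambda}.$$

For SGD and ridgeless OGD, (3) gives $\sum_t\mathbb E\mathcal R(w_t)<\infty$. Their risks tend to zero almost surely on the same data.

The distribution in (a) is supported on one-hot vectors and a single dense vector. Once the dense vector is in memory, a weighted sum of the coordinate errors is conserved. Each new one-hot sample then pushes part of its error onto the coordinates not yet seen, and the error concentrates there.

The effect persists when the ridge is replaced by a finite training budget.

**Corollary 2 (Early stopping).** *Let $n=1$. Train each task by $B$ projected gradient steps of size $\gamma\in(0,1]$ on $\frac12\|X_tw-y_t\|^2$, with no ridge. If $(1-\gamma)^B<1/2$, then for some teacher and distribution, almost surely,*
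$$\liminf_{T\to\infty}\frac{\log\mathcal R(w_T)}{\log^2T}\ge\frac{1-2(1-\gamma)^B}{13}.$$

### 5.2 The original generalisation bound

Consider $n$ samples per task, labels in $\{-1,1\}$, and a $1$-Lipschitz loss with values in $[0,1]$. Put $S_t=\tilde y_t^\top(K_t+\lambda I)^{-1}\tilde y_t$. Theorem 3 of Bennani et al. asserts that, with probability at least $1-\delta$, the final risk of OGD on task $1$ is at most
$$\frac{\lambda^2S_1}{n}+\sum_{t=1}^T\frac{\sqrt{S_t\operatorname{tr}K_t}}{n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{4}$$

**Proposition 1.** *For every $n$ and $\lambda\in(0,1]$, there are two tasks and such a loss for which, on every sample, the final risk on task $1$ is at least $1/10$, while (4) is at most $6/\sqrt n+3\sqrt{\log(2/\delta)/(2n)}$.*

The Rademacher argument behind (4) evaluates each projected kernel only on its own task. It also treats that kernel as fixed, although it depends on the earlier samples. The closed form and the no-forgetting theorem of Bennani et al. are unaffected.

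## 6 The impact of the curriculum on OGD

We now let a designer inspect all the data and choose the order of the tasks. Performance is measured by the average training loss
$$\mathcal L(w)=\frac1T\sum_{j=1}^T\|X_jw-y_j\|^2.$$
Let $w_T^\sigma$ be the output of OGD under the order $\sigma$, and define
$$G_\lambda(T,n)=\sup\ \min_\sigma\ \mathcal L(w_T^\sigma).$$
The supremum is over teachers and collections of $T$ tasks, each with at most $n$ samples and $\|X_j\|\le1$. In every order, SGD has loss at most $1$ and ridgeless OGD has loss $0$.

**Theorem 3 (The best curriculum).** *Let $\lambda\in(0,1)$, $L=\min(T,\log n)$ and $\Psi=L\log(eT/L)$.*

*(a) There are $c_\lambda>0$ and $T_\lambda$ such that, for all $n\ge T\ge T_\lambda$,*
$$c_\lambda\Psi\le\log G_\lambda(T,n)\le\frac{54}{\lambda}\Psi.$$

*(b) For all $T$ and $n\ge2^T$,*
$$G_\lambda(T,n)\ge\frac{\lambda^2(1-\lambda)}{(1+\lambda)^2\,T}\left(\frac{(1+\lambda)^2}{4\lambda}\right)^{T-1}.$$

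With $n=T$, the best curriculum can already suffer a loss of $\exp(\Theta(\log^2T))$. The base in (b) is at least $\rho/(1+\lambda)$. For large tasks and a small ridge, choosing the order therefore barely changes the exponential rate of Theorem 1.

## 7 Conclusion

We determined the worst-case growth of the error of regularised OGD under adversarial orders, identically distributed tasks and optimal curricula. In all three settings, a guarantee for this algorithm needs assumptions beyond bounded features and a common teacher.

Our examples use designed features, and we make no claim about a particular architecture or benchmark. The lower bounds of Theorems 2 and 3 require $\lambda<1$, and their constants do not match the upper bounds as functions of $\lambda$. Whether a large fixed ridge restores stability in those two settings remains open.

## A Proofs overview

Theorem 1 reduces each step to a scalar optimisation, whose optimum is realised by a reflection.

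The upper bounds in Theorems 2 and 3 combine two facts. The covariance outside the memory shrinks (Lemma 1), and its norm limits the growth of the loss (Lemma 2).

The lower bounds rest on the conservation law in Lemma 3. The error grows as a negative power of the weight of the unseen coordinates, provided that this weight never drops abruptly. We arrange for it to decay quickly but in small steps.

## B Technical lemmas

### B.1 Random tasks

In this subsection, the matrices $H_t$ are either i.i.d. with mean $\Sigma$, or a uniformly random ordering of $T$ fixed matrices with average $\Sigma$. Let $\mathbb E_t$ denote expectation given the first $t$ tasks, and set
$$\Sigma_t=\mathbb E_tH_{t+1},\qquad C_t=P_t\Sigma P_t,\qquad \mu_t=\|P_t\Sigma_tP_t\|.$$
In the first case, $P_t\Sigma_tP_t=C_t$. In the second, $P_t\Sigma_tP_t=\frac{T}{T-t}C_t$ for $t<T$, and we put $C_t=0$ for $t\ge T$.

**Lemma 1.** *If $H_t\preceq I$ always, then for all integers $t,k\ge1$,*
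$$\mathbb E\|C_t\|^{k+1}\le t\,(k/t)^{k+1}\operatorname{tr}\Sigma.$$

*Proof.* We have $C_{t+1}=P_{t+1}C_tP_{t+1}$. Let $(v_i)$ be an orthonormal eigenbasis of $C_{t+1}$ on the range of $P_{t+1}$. Jensen's inequality and $P_{t+1}\preceq I-H_{t+1}$ give
$$\operatorname{tr}C_{t+1}^k=\sum_i\langle v_i,C_tv_i\rangle^k\le\operatorname{tr}(P_{t+1}C_t^k)\le\operatorname{tr}C_t^k-\operatorname{tr}(H_{t+1}C_t^k).$$
Also,
$$\mathbb E_t\operatorname{tr}(H_{t+1}C_t^k)=\operatorname{tr}(P_t\Sigma_tP_tC_t^k)\ge\operatorname{tr}C_t^{k+1}.$$
Thus $g_k(t)=\mathbb E\operatorname{tr}C_t^k$ satisfies $g_{k+1}(t)\le g_k(t)-g_k(t+1)$. Each $g_k$ is therefore nonincreasing, and $\sum_{s\ge t}g_{k+1}(s)\le g_k(t)$. Iterating,
$$\operatorname{tr}\Sigma=g_1(0)\ge\sum_{0\le s_1\le\dots\le s_k\le t}g_{k+1}(s_k)\ge\binom{t+k}{k}g_{k+1}(t).$$
The claim follows from $\binom{t+k}{k}\ge(t/k)^k$. ∎

**Lemma 2.** *The process $\langle z_t,\Sigma z_t\rangle\exp\big(-\frac3\lambda\sum_{s<t}\mu_s\big)$ is a nonnegative supermartingale.*

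*Proof.* Write $X=X_{t+1}$, $\Delta=\Delta_{t+1}$ and $r=\langle z_t,\Sigma_tz_t\rangle=\mathbb E_t\|Xz_t\|^2$. By (1), $\|\Delta\|^2\le\|Xz_t\|^2/(4\lambda)$. Since $\Delta=P_t\Delta$,
$$\mathbb E_t\langle\Delta,\Sigma_t\Delta\rangle\le\mu_tr/(4\lambda).$$
Again by (1), $|\langle\Sigma_tz_t,\Delta\rangle|\le\lambda^{-1}\|XP_t\Sigma_tz_t\|\,\|Xz_t\|$. Moreover,
$$\mathbb E_t\|XP_t\Sigma_tz_t\|^2=\|\Sigma_t^{1/2}P_t\Sigma_tz_t\|^2\le\mu_t^2r.$$
Cauchy–Schwarz gives $\mathbb E_t|\langle\Sigma_tz_t,\Delta\rangle|\le\mu_tr/\lambda$. Expanding $z_{t+1}=z_t-\Delta$, we obtain
$$\mathbb E_t\langle z_{t+1},\Sigma_tz_{t+1}\rangle\le(1+3\mu_t/\lambda)\,r.$$
This settles the i.i.d. case. For a random ordering, $\Sigma=\frac1T\sum_{s\le t}H_s+\frac{T-t}{T}\Sigma_t$. The first summand contributes the same nonnegative amount at $z_t$ and at $z_{t+1}$, so the inequality also holds with $\Sigma$ in place of $\Sigma_t$. ∎

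### B.2 One-hot features and one dense sample

Let $\pi$ be a probability distribution with full support on a countable set. Put $a_i=\sqrt{\pi_i}$ and take $w^\circ=a$. Consider tasks with
$$H_t=\sum_im_{t,i}b_ib_i^\top+\eta_taa^\top,$$
where the $m_{t,i}$ are nonnegative integers and $\eta_t\in[0,1/2]$.

Let $U_t$ be the set of indices $i$ with $m_{s,i}=0$ for all $s\le t$. We call these indices *unseen*, and put $s_t=\pi(U_t)/\pi(U_{t-1})$. Let $\tau$ be the first time with $\eta_\tau>0$.

**Lemma 3.** *As long as $U_{t-1}\neq\emptyset$, there is a scalar $c_t$ such that*
$$z_{t,i}=c_t\,\frac{\lambda}{\lambda+m_{t,i}}\,a_i\qquad(i\in U_{t-1}).$$
*We have $c_t=1$ for $t<\tau$, and*
$$c_\tau\ge\frac{\lambda(1-\eta_\tau)}{\lambda+\eta_\tau},\qquad c_t\ge\frac{1+\lambda}{s_t+\lambda}\,c_{t-1}\quad(t>\tau).$$
*If $\tau\le u\le t$ and $s_{u+1},\dots,s_t\ge1-\varepsilon>0$, then*
$$c_t\ge c_u\left(\frac{\pi(U_u)}{\pi(U_t)}\right)^{(1-\varepsilon)/(1+\lambda)}.\tag{5}$$

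*Proof.* Write $U=U_{t-1}$. By induction, starting from $c_0=1$, we have $z_{t-1,i}=c_{t-1}a_i$ on $U$.

For $t\le\tau$, $P_{t-1}$ is the coordinate projection $\Pi_U$. For $t>\tau$, it is $\Pi_U-(\Pi_Ua)(\Pi_Ua)^\top/\pi(U)$. In both cases, coordinate $i\in U$ of (2) reads
$$\lambda(c_{t-1}a_i-z_{t,i})=m_{t,i}z_{t,i}+\nu a_i,$$
where $\nu$ does not depend on $i$. This gives the stated form with $c_t=c_{t-1}-\nu/\lambda$. Put $\Theta=\sum_{i\in U}\pi_i\lambda/(\lambda+m_{t,i})\in(0,1]$.

For $t<\tau$, we have $\nu=0$.

For $t=\tau$, we have $\nu=\eta_\tau\langle a,z_\tau\rangle=\eta_\tau(\zeta+c_\tau\Theta)$, where $\zeta=\sum_{i\notin U}a_iz_{\tau,i}$. Each coordinate outside $U$ was frozen at a value in $[0,\lambda a_i]$, so $\zeta\le\lambda$. Hence
$$c_\tau=\frac{\lambda-\eta_\tau\zeta}{\lambda+\eta_\tau\Theta}\ge\frac{\lambda(1-\eta_\tau)}{\lambda+\eta_\tau}.$$

For $t>\tau$, the update is supported on $U$ and orthogonal to $a$. This gives the conservation law $c_t\Theta=c_{t-1}\pi(U)$. The bound on $c_t$ follows from
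$$\frac{\Theta}{\pi(U)}\le s_t+(1-s_t)\frac\lambda{1+\lambda}=\frac{s_t+\lambda}{1+\lambda}.$$

Finally, for $s\in(0,1]$,
$$\log\frac{1+\lambda}{s+\lambda}\ge\frac{1-s}{1+\lambda}\ge\frac{s\log(1/s)}{1+\lambda}.$$
Summing over the steps proves (5). ∎

We also use two elementary facts about unseen indices. Let $\ell\ge1$ be an integer.

- **(F1)** If each of $4^\ell$ indices is unseen with probability at most $e^{-2\ell}$, then all are seen, except with probability at most $0.55^\ell$.
- **(F2)** If each of at least $4^\ell$ indices is unseen with probability at least $e^{-\ell/3}$, and these events have nonpositive pairwise covariances, then at least $2.8^\ell/2$ are unseen, except with probability at most $4\cdot2.8^{-\ell}$.

The first is a union bound. The second is Chebyshev's inequality, since the count has mean at least $2.8^\ell$ and variance at most its mean. To check the hypotheses we use $e^{-4p/3}\le1-p\le e^{-p}$ for $0\le p\le1/4$.

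## C Missing proofs of section 4 - Convergence

### C.1 Proof of Theorem 1

**A scalar problem.** Put $\alpha=2\lambda+1$ and
$$f_M(q)=\frac{1-q^2}{M}+\frac{(\alpha q-1)_+^2}{4\lambda^2}.$$
Let $M\ge1$. The function $f_M$ decreases on $[0,1/\alpha]$ and is a convex quadratic beyond that point. Its minimiser is $q_M=\alpha M/(\alpha^2M-4\lambda^2)\in(1/\alpha,1)$, and
$$\min_{0\le q\le1}f_M(q)=\frac1M-\frac1{\alpha^2M-4\lambda^2}=\frac1{\Phi(M)}.\tag{6}$$

**Upper bound.** By (1), $\Delta_t$ lies in the range of $Q=P_{t-1}-P_t$. In particular, $P_tz_t=P_tw^\circ$. Put $u_t=(I-P_t)z_t$. Since $M_T\ge1$, it suffices to prove
$$\|u_t\|^2\le M_t\|(I-P_t)w^\circ\|^2.\tag{7}$$

Let $v=Qw^\circ$ and $v'=Qz_t$. Then $\Delta_t=v-v'$, and $u_t=u_{t-1}+v'$ is an orthogonal sum. As $H_tz_t=H_tu_t$, equation (2) becomes $\lambda(v-v')=QH_tu_t$, or
$$\alpha v'-2\lambda v=Q(I-2H_t)u_t.$$
Since $\|I-2H_t\|\le1$, we get $\alpha\|v'\|\le2\lambda\|v\|+\|u_t\|$.

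For $t=1$, we have $u_1=v'$, and (7) follows. For $t\ge2$, we may assume $u_t\ne0$ and rescale the teacher so that $\|u_t\|=1$. With $q=\|v'\|$, the induction hypothesis and (6) give
$$\|(I-P_t)w^\circ\|^2\ge\frac{1-q^2}{M_{t-1}}+\|v\|^2\ge f_{M_{t-1}}(q)\ge\frac1{M_t}.$$

**Lower bound.** We construct samples $x_1,\dots,x_t$ that span $\mathbb R^t$ and make $\|z_t\|^2/\|w^\circ\|^2$ arbitrarily close to $M_t$. For $t=1$, take $w^\circ=b_1$ and $x_1=\eta b_1$ with $\eta>0$ small.

Suppose that an instance in $\mathbb R^{t-1}$ has ratio $M'$ close to $M_{t-1}$. Let $q=q_{M_{t-1}}$, and scale the teacher so that the final error $u$ satisfies $\|u\|^2=1-q^2$. Add $v=\frac{\alpha q-1}{2\lambda}b_t$ to the teacher. This changes none of the earlier labels.

Put $z=u+qb_t$ and $x_t=(z-b_t)/\|z-b_t\|$. Both $z$ and $b_t$ are unit vectors, so $x_tx_t^\top z=(z-b_t)/2$. Since $P_{t-1}=b_tb_t^\top$,
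$$P_{t-1}H_tz=\frac{q-1}{2}b_t=\lambda(v-qb_t).$$
By (2), $z_t=z$. The samples span $\mathbb R^t$ because $q<1$. The new ratio is $1/f_{M'}(q)$, which tends to $M_t$ as $M'\to M_{t-1}$.

**Growth rate.** For $M\ge1$,
$$M\le\frac{M^2}{M-\lambda/(1+\lambda)}\le M+\lambda.$$
Hence $\Phi(M)\ge\rho M$ and $\Phi(M)+\lambda\le\rho(M+\lambda)$, and both bounds on $M_T$ follow. ∎

### C.2 Proof of Corollary 1

Since $\|X_t\|^2\le n$, Theorem 1 applies with ridge $\lambda/n$ and gives $\|w_T-w_1\|^2\le4M$. This difference lies in the range of $P_1$. Thus $F_T\le4M\|P_1\Sigma P_1\|$, where $\Sigma=\mathbb E_{\mathcal D_1}xx^\top$.

Apply Lemma 1 to the $n$ individual samples of task $1$, with $k=\lceil\log(n/\delta)\rceil$. By Markov's inequality, $\|P_1\Sigma P_1\|\le ek/n$ except with probability at most $ne^{-k-1}\le\delta$.

For the lower bound, take a nearly extremal sequence $x_1,\dots,x_T$ for the ridge $\lambda/n$. Since $\|z_1\|\le1$, we can ensure that $d=w_T-w_1$ satisfies $\|d\|^2\ge(\sqrt M-1)^2/2$. For $t\ge2$, let $\mathcal D_t$ be the point mass at $x_t$. Let $\mathcal D_1$ give mass $1-1/n$ to $x_1$ and mass $1/n$ to $d/\|d\|$.

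With probability $(1-1/n)^n\ge1/4$, the first task contains only $x_1$. OGD then reproduces the extremal iterates, and $F_T\ge\|d\|^2/n$. ∎

## D Missing proofs of section 5 - Generalisation

### D.1 Proof of Theorem 2

**Lower bound.** We use the setting of B.2, with the indices divided into levels $k=1,2,\dots$. Level $k$ has $4^k$ indices, each of weight $\pi^{(k)}$ proportional to $2^{-k^2/2}$.

The distribution $\mathcal D$ gives mass $p_k=8^{-k}/2$ to $b_i$ for each $i$ in level $k$. It gives the remaining mass $1/2$ to $a/\sqrt{2n}$. Thus $\eta_t\le1/2$, and $\tau$ is finite almost surely.

Let $N_k=4k8^k$, so that $p_kN_k=2k$ and $p_{k+1}N_k=k/4$. Within a level, the events of being unseen have nonpositive covariances, because $1-2p\le(1-p)^2$. Every index is eventually seen. By (F1), (F2) and the Borel–Cantelli lemma, the following holds almost surely for all large $k$. After $N_k$ samples, all levels up to $k$ have been seen entirely, and at least $2.8^k/2$ indices of level $k+1$ are unseen.

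For large $t$, choose $k$ with $N_{k-1}\le nt<N_k$. Then $k\sim\log t/\log8$. The set $U_t$ avoids all levels below $k$ and contains at least $2.8^k/2$ indices of level $k+1$. As $\pi^{(k)}/\pi^{(k+1)}=2^{k+1/2}$,
$$\max_{i\in U_t}\frac{\pi_i}{\pi(U_t)}\le3\cdot1.4^{-k},\qquad \pi(U_t)\le\sum_{j\ge k}4^j\pi^{(j)}=2^{-k^2/2+O(k)}.$$
A task reveals at most $n$ indices, so $s_t\to1$. By (5),
$$\log c_t\ge\frac{1-o(1)}{1+\lambda}\cdot\frac{k^2\log2}{2}.$$
A single unseen index of level $k+1$ gives
$$\mathcal R(w_t)\ge p_{k+1}c_t^2\pi^{(k+1)}=c_t^2\,2^{-k^2/2-O(k)}.\tag{8}$$
Therefore
$$\liminf_{t\to\infty}\frac{\log\mathcal R(w_t)}{\log^2t}\ge\left(\frac2{1+\lambda}-1\right)\frac1{18\log2},$$
and $18\log2<13$.

**Upper bound.** Let $\Sigma_{\mathcal D}=\mathbb E_{\mathcal D}xx^\top$. Apply Lemma 1 to the first $nt$ individual samples, with $k=\lceil3\log(nt)\rceil$. For $t\ge2$, Markov's inequality gives
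$$\mathbb P\big(\|P_t\Sigma_{\mathcal D}P_t\|>ek/(nt)\big)\le(nt)^{-2}.$$
By Borel–Cantelli, almost surely,
$$\mu_t=n\|P_t\Sigma_{\mathcal D}P_t\|\le(3e+o(1))\frac{\log t}{t}.$$
The supermartingale of Lemma 2, with $\Sigma=n\Sigma_{\mathcal D}$, is almost surely bounded. Hence $\log\mathcal R(w_T)\le\big(\frac{9e}{2\lambda}+o(1)\big)\log^2T$, and $9e/2<13$. ∎

### D.2 Proof of Corollary 2

The update is (1) with $(K_t+\lambda I)^{-1}$ replaced by $h(K_t)$, where
$$h(s)=\gamma\sum_{j=0}^{B-1}(1-\gamma s)^j.$$
On $[0,1]$ we have $0<h\le B$, and $h(1)=1-(1-\gamma)^B$. Use the distribution of D.1, with the dense sample rescaled to $a/\sqrt{2B}$.

Before the dense sample arrives, the error is $a_i$ on unseen coordinates and $(1-h(1))a_i$ on seen ones. Thus $0\le\langle a,z_{\tau-1}\rangle\le1$. After it arrives, the error on unseen coordinates is $c_\tau a_i$, where
$$c_\tau=1-\frac{\langle a,z_{\tau-1}\rangle}{2B}\,h\!\left(\frac{\pi(U_\tau)}{2B}\right)\ge\frac12.$$

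Repeated samples cause no update. For a new sample $b_i$ at time $t>\tau$, we have $\|P_{t-1}b_i\|^2=s_t$ and $\Delta_t=h(s_t)c_{t-1}a_iP_{t-1}b_i$. The unseen error remains proportional to $a$, with
$$c_t=c_{t-1}\big(1+(1-s_t)h(s_t)\big).$$
Since $s_t\to1$, we get $\log c_t=(h(1)+o(1))\log(1/\pi(U_t))$. Inequality (8) now gives the lower bound $(2h(1)-1)/13$. ∎

### D.3 Proof of Proposition 1

Task $1$ draws $x=b_0+b_i$ with $i$ uniform in $\{1,\dots,2n\}$, and has label $1$. Task $2$ is the point mass at the mean $\bar x=b_0+\frac1{2n}\sum_{i=1}^{2n}b_i$, and has label $-1$. The loss is $\min(1,|\langle w,x\rangle-y|)$.

**The first task.** Its labels are realised by $b_0$, so $S_1\le1$ and $w_1=H_1(H_1+\lambda I)^{-1}b_0$. In particular, $\|w_1\|\le1$. The prediction on every unseen point is $\langle w_1,b_0\rangle\in[0,1]$.

The training objective at $w_1$ is at most its value $\lambda\le1$ at $b_0$. The predictions on seen points are therefore nonnegative. It follows that the residual $r=-1-\langle w_1,\bar x\rangle$ lies in $[-3,-1]$.

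**The second task.** At least $n$ indices are unseen, and $P_1b_i=b_i$ for each of them. Hence $\kappa=\|P_1\bar x\|^2\ge1/(4n)$. By (1), $\Delta_2=\frac{nr}{n\kappa+\lambda}P_1\bar x$, so
$$\langle\Delta_2,\bar x\rangle=\frac{n\kappa}{n\kappa+\lambda}\,r\le-\frac15.$$
This is the average change of prediction over the $2n$ points of task $1$. The change is zero on seen points and the same on all unseen points. Every unseen prediction thus ends at or below $4/5$, and the risk is at least $1/10$.

**The bound.** We have $\operatorname{tr}K_1=2n$, $\operatorname{tr}K_2=n\kappa$ and $S_2=nr^2/(n\kappa+\lambda)$. The terms of (4) other than the last sum to at most $1/n+\sqrt{2/n}+3/\sqrt n\le6/\sqrt n$. ∎

## E Missing proofs of section 6 - The impact of the curriculum

### E.1 Upper bound in Theorem 3(a)

Assume $n\ge T\ge3$, and order the tasks uniformly at random. Then $\mathcal L(w_t)=\langle z_t,\Sigma z_t\rangle$ and $\mathcal L(w_0)\le1$. Lemma 2 and Jensen's inequality give
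$$\min_\sigma\mathcal L(w_T^\sigma)\le\exp\Big(\frac3\lambda\sum_{t<T}\mathbb E\mu_t\Big).$$

We have $\operatorname{tr}\Sigma\le n$. With $k=\lceil2\log n\rceil\le3\log n$, Lemma 1 gives $\mathbb E\|C_t\|\le ek/t$ for $1\le t<T$. Since $\mu_t\le1$ and $\mu_t=\frac T{T-t}\|C_t\|$,
$$\mathbb E\mu_t\le\min\Big(1,\frac{ek}t\Big)+\min\Big(1,\frac{ek}{T-t}\Big).$$
An integral comparison gives $\sum_{t=1}^T\min(1,(\log n)/t)\le\Psi$. Hence $\sum_{t<T}\mathbb E\mu_t\le1+6e\Psi\le18\Psi$. ∎

### E.2 Tasks defined by sets

Fix $\eta\in(0,1/2]$ with $\lambda'=\lambda(1+\eta)<1$. In the setting of B.2, let task $j$ contain the rows $b_i$ for $i$ in a set $A_j$, together with the row $\sqrt\eta\,a$. Then $\tau=1$ in every order.

Dividing all rows by $\sqrt{1+\eta}$ ensures $\|X_j\|\le1$. OGD with ridge $\lambda$ on the scaled tasks has the same iterates as OGD with ridge $\lambda'$ on the unscaled tasks. We analyse the latter and divide the loss by $1+\eta$ at the end.

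A coordinate is frozen once it is seen. With $\beta=\lambda'/(1+\lambda')$, Lemma 3 therefore gives
$$\sum_j\|X_jz_T\|^2\ge\beta^2\sum_tc_t^2\,\pi(U_{t-1}\setminus U_t).\tag{9}$$
The sequence $c_t$ is nondecreasing for $t\ge1$, and $c_1\ge\lambda'(1-\eta)/(\lambda'+\eta)$.

### E.3 Proof of Theorem 3(b)

Take the index set $\{0,1\}^T$. Let $\pi$ be the product measure under which each bit is $0$ with probability $\lambda'$, and let $A_j$ be the set of strings whose $j$th bit is $1$. Each task has $2^{T-1}+1\le2^T$ samples.

In every order, $s_t=\lambda'$ for all $t$. Hence $c_T\ge c_1\big(\frac{1+\lambda'}{2\lambda'}\big)^{T-1}$, and the last term of (9) is at least
$$\beta^2c_1^2(1-\lambda')\left(\frac{(1+\lambda')^2}{4\lambda'}\right)^{T-1}.$$
Divide by $T(1+\eta)$ and let $\eta\to0$. ∎

### E.4 Lower bound in Theorem 3(a)

**Parameters.** Fix $\eta$ as in E.2, depending only on $\lambda$. Put $\varepsilon=(1-\lambda')/4$ and $p=1/\lceil2/\varepsilon\rceil$. Then $2(1-\varepsilon)/(1+\lambda')\ge1+\varepsilon$. Define
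$$T'=\min(T,\lfloor n^{1/4}\rfloor),\qquad \ell=\lfloor pL/16\rfloor,\qquad K=\Big\lfloor\log_8\frac{pT'}{2\ell}\Big\rfloor.$$
For large $T$, uniformly in $n\ge T$,
$$\log T\le L\le T',\qquad \ell\ge pL/32,\qquad T'/L\ge(T/L)^{1/5}.$$
The last inequality is immediate if $T'=T$. Otherwise it follows from $\lfloor n^{1/4}\rfloor/\log n\ge n^{1/5}$.

Since $pT'/(2\ell)\ge8T'/L$, we get $K\ge\max(1,\frac15\log_8(T/L))\ge\frac1{12}\log(eT/L)$. Thus
$$K\ell\ge p\Psi/400.\tag{10}$$
We also have $K\le\log T'$ and $4^\ell\le n^{1/4}$.

**A random instance.** Use levels $k=0,\dots,K$. Each has $4^\ell$ indices, and the indices of level $k$ have weight proportional to $2^{-k\ell}$. For $j=1,\dots,T'$, put each index of level $k$ into $A_j$ independently with probability $p_k=p8^{-k}$. The times $t_k=2\ell/p_k$ are integers, and $t_K\le T'$.

Fix an order of these $T'$ tasks. Let $\mathcal E$ be the event that both of the following hold:

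- For each $k\le K$, level $k$ has been seen entirely by time $t_k$.
- For each $k<K$, at least $2.8^\ell/2$ indices of level $k+1$ are unseen at time $t_k$.

Since $p_kt_k=2\ell$ and $p_{k+1}t_k=\ell/4$, facts (F1) and (F2) give
$$\mathbb P(\mathcal E^c)\le(K+1)(0.55^\ell+4\cdot2.8^{-\ell}).$$

Call a time $t$ *spread* if $U_t\neq\emptyset$ and $\max_{i\in U_t}\pi_i/\pi(U_t)\le2\cdot1.4^{-\ell}$. On $\mathcal E$, every $t\le t_*:=t_{K-1}$ is spread. Indeed, take the least $k$ with $t\le t_k$. No level below $k$ remains, and at least $2.8^\ell/2$ indices of level $k+1$ do.

Whether $t$ is spread depends only on the first $t$ tasks. Given those tasks, $1-s_{t+1}$ is a weighted sum of independent Bernoulli variables, with mean at most $p\le\varepsilon/2$. If $t$ is spread, the squared weights sum to at most $2\cdot1.4^{-\ell}$. Hoeffding's inequality gives
$$\mathbb P(t\text{ is spread and }s_{t+1}<1-\varepsilon)\le\exp(-\varepsilon^2\,1.4^\ell/4).$$

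Because $\ell\ge(p/32)\log T$, the sum of all these failure probabilities tends to zero. For large $T$, with probability at least $1/2$, the event $\mathcal E$ holds and $s_1,\dots,s_{t_*}\ge1-\varepsilon$. We then call the instance *successful* for the order.

For a successful instance, $\pi(U_1)\ge3/4$ and $0<\pi(U_{t_*})\le2^{-K\ell}$. By (5),
$$c_{t_*}^2\pi(U_{t_*})\ge c_1^2\,\pi(U_1)\left(\frac{\pi(U_1)}{\pi(U_{t_*})}\right)^{\varepsilon}\ge\tfrac12c_1^2\,2^{\varepsilon K\ell}.$$
Every index of $U_{t_*}$ is seen by time $T'$, and $c_t$ is nondecreasing. By (9), the total loss is at least $\frac12\beta^2c_1^22^{\varepsilon K\ell}$.

**All orders at once.** Draw $J=T'^2$ independent instances. The probability that some order has no successful instance is at most $T'!\,2^{-J}<1$. Fix a draw in which every order has one.

Take the direct sum of the $J$ instances, with each teacher multiplied by $J^{-1/2}$. The resulting teacher has norm $1$, and the operator norm bound on the tasks is unchanged. OGD acts separately on each summand. The number of samples per task is at most
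$$J(K+2)4^\ell\le T'^3n^{1/4}\le n.$$
If $T'<T$, add $T-T'$ tasks with zero features, which have no effect on the iterates.

By (10), every order has average loss at least $c'_\lambda T^{-3}2^{\varepsilon p\Psi/400}$, for some $c'_\lambda>0$. Finally, $L\mapsto L\log(eT/L)$ is increasing on $(0,T]$, so $\Psi\ge\log T\cdot\log(eT/\log T)$. The factor $c'_\lambda T^{-3}$ is therefore absorbed for large $T$, and $\log G_\lambda(T,n)\ge c_\lambda\Psi$. ∎
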